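\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{The Critical Exponent of PINNs:\\ Error Bounds and Attainability for Degenerate Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) rely on the premise that a small loss implies a small error.
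Park, Song, and Kang refuted this premise with a degenerate elliptic equation, and proposed variable splitting as a remedy.
We determine when the premise holds for linear second-order equations with smooth coefficients, a positive semidefinite principal part, and a nonnegative zeroth-order term.
Every such problem has a \emph{critical exponent} $p_c$.
If $p>p_c$, the $L^p$ loss can be driven to zero for all $L^p$ data, and the error is at most a constant times the loss, with no assumption on the network.
If $p\le p_c$, the error can diverge while the loss vanishes.
For $p\ge2$, variable splitting has the same threshold and needs no hypothesis on its auxiliary variable.
Evolution equations have $p_c=0$, whereas the stationary Black--Scholes equation can have $p_c>2$.
The main tool is an a priori estimate with $L^p$ boundary data that requires no ellipticity and no condition on the characteristic points of the boundary.
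It holds on all convex or $C^{1,1}$ domains and can fail for $C^{1,\alpha}$ boundaries with any $\alpha<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many partial differential equations (PDEs) diffuse only in some directions, or only in part of the domain.
Examples include transport equations, parabolic equations in moving domains, kinetic Fokker--Planck equations, and the Black--Scholes equation.
Physics-informed neural networks (PINNs) \citep{raissi} treat all of them in the same way, by minimizing an $L^p$ norm of the residual plus an $L^p$ norm of the boundary misfit.
The value of this loss is usually the only evidence that the result is correct.

\citet{psk} showed that this evidence can mislead.
For one degenerate elliptic equation, they constructed functions whose loss tends to zero and whose limit is not the solution.
They attributed the failure to the blow-up of gradients, which they called \emph{derivative pathology}, and introduced an auxiliary variable for the gradient.
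They proved that this variable splitting converges, provided that the loss tends to zero and the auxiliary variable converges.
They left open whether the first hypothesis can be met and whether the second can be removed.
Their work leads to a more basic question:
\begin{center}
\textit{For which degenerate equations, and for which exponents $p$,\\ does a small $L^p$ loss certify the solution?}
\end{center}

We answer this question for operators $-D\cdot(ADu)+b\cdot Du+cu$ with smooth coefficients, $c\ge0$, and $A\ge0$ near the closure of the domain.
The rank of $A$ may vary arbitrarily.
Theorem~\ref{thm:critical} shows that there is a critical exponent $p_c$.
For $p>p_c$, networks with arbitrarily small loss exist for all $L^p$ data, and
\[
\|u-u^*\|_{L^p(\Omega)}\le C\cdot\text{loss}(u)\qquad\text{for every trial function }u,
\]
where $u^*$ is the Feynman--Kac solution.
For $p\le p_c$, no function of the loss bounds the error.
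When $p\ge2$, both statements also hold for variable splitting.
Boundary data are prescribed on the Fichera boundary, as is standard for these equations.
The error bound remains true if the whole boundary is penalized.

The main difficulty is that the boundary condition is only penalized.
The usual energy argument leaves a boundary term containing the normal derivative of the network, which the loss does not control.
For uniformly elliptic equations, this term is removed by duality and boundary regularity.
For degenerate equations, boundary regularity fails at characteristic points.
We show that the \emph{conormal flux} of the dual solution nevertheless stays bounded, even where its gradient does not.
The proof uses a barrier built from the quotient $\rho/(AD\rho\cdot D\rho)$, where $\rho$ is a defining function of an exterior ball.

Section~\ref{sec:prelim} sets up the problem.
Section~\ref{sec:stability} proves the a priori estimate.
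Section~\ref{sec:critical} proves that zero loss can be approached, establishes the critical exponent, and gives examples and consequences.
Section~\ref{sec:conclusion} concludes.

\subsection{Related Works}
\begin{itemize}
\item \textbf{Failure modes of residual minimization.}
Besides \citet{psk}, the closest work is \citet{wang}, which shows that a class of Hamilton--Jacobi--Bellman equations requires large $p$.
There the obstruction comes from the nonlinearity, whereas our equations are linear.
\citet{eto} study spurious critical points and minimizing sequences, including examples for conservation laws.
\citet{langer} studies nonuniqueness caused by finite collocation.

\item \textbf{Error bounds for PINNs.}
\citet{shin} derive convergence from stability inequalities that must be verified for each equation.
Bounds with an $L^2$ boundary penalty are known for uniformly elliptic and several other nondegenerate problems \citep{mz,zmm}.
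For Kolmogorov equations, which may degenerate, \citet{drm} obtain a bound that involves the square root of the boundary loss and the derivatives of the network on the boundary.
Our bound is linear in the loss, and its constant does not depend on the network.

\item \textbf{Equations with nonnegative characteristic form.}
\citet{fichera} identified the part of the boundary that carries data and proved $L^p$ estimates for functions vanishing there.
His multiplier method, which we follow, also allows nonzero boundary values if a suitable smooth adjoint weight exists.
Such a weight need not exist (Remark~\ref{rem:weight}).
The theories of \citet{kn}, \citet{ps}, and \citet{or} restrict how the different parts of the boundary meet.
\citet{sv72} constructed the probabilistic solution for bounded data.
To our knowledge, solvability with $L^p$ boundary data, with no condition on the characteristic set, is new.
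For H\"ormander operators, \citet{cgn} estimate the Poisson kernel under an intrinsic outer ball condition, which excludes the smooth domains of \citet{jerison}.
We need only a Euclidean outer ball.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $D$ for the gradient, $D\cdot$ for the divergence, $n$ for the outer unit normal, and $\sigma$ for surface measure.
Throughout, $1\le p<\infty$ and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.
For a matrix $A\ge0$, we put $|\xi|_A=(A\xi\cdot\xi)^{1/2}$.
The space $C_b^\infty$ consists of functions on $\bR^d$ whose derivatives of every order, including zero, are bounded.
A function on $\bar\Omega$ is \emph{smooth} if it is the restriction of such a function.

A \emph{network} is a $\tanh$ network with one hidden layer.
Networks approximate every smooth function in $C^2(\bar\Omega)$ \citep{hsw}.
Hence, whenever we claim that networks exist, it suffices to construct smooth functions.

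\subsection{PDEs and Their Solutions}
We consider the operators
\[
\cN_0u=-D\cdot(ADu)+b\cdot Du,\qquad \cN u=\cN_0u+cu,
\]
under the following standing assumptions.

\begin{assumption}\label{as:domain}
The set $\Omega\subset\bR^d$ is a bounded Lipschitz domain.
There is $r_0\in(0,1]$ such that every point of $\partial\Omega$ lies on the boundary of an open ball of radius $r_0$ disjoint from $\Omega$.
\end{assumption}
\begin{assumption}\label{as:coeff}
The coefficients $A,b,c$ belong to $C_b^\infty$, and $A(x)$ is symmetric and positive semidefinite for every $x\in\bR^d$.
\end{assumption}

Assumption~\ref{as:domain} covers bounded convex domains, $C^{1,1}$ domains, and space-time cylinders over them.
Time, if present, is one of the coordinates.
After multiplication by a cutoff, Assumption~\ref{as:coeff} is needed only in a neighborhood of $\bar\Omega$.

\begin{definition}[Fichera boundary]
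Among the points where $n$ exists, let
\[
\Sigma=\{z\in\partial\Omega:\ An\cdot n>0\ \text{ or }\ b\cdot n<0\}.
\]
\end{definition}
This is the whole boundary for an elliptic equation, the parabolic boundary for the heat equation in a cylinder, and the inflow boundary for a transport equation.
The problem we study is
\begin{equation}\label{eq:pde}
\cN u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Sigma .
\end{equation}

The matrix $A^{1/2}$ is Lipschitz \citep[Section~5.2]{sv79}.
Thus
\[
\diff X_t=(D\cdot A-b)(X_t)\diff t+\sqrt2A^{1/2}(X_t)\diff B_t
\]
defines a diffusion with generator $-\cN_0$.
Let $\tau=\inf\{t\ge0:X_t\notin\bar\Omega\}$ and $Z_t=\exp(-\int_0^tc(X_s)\diff s)$.
For $\lambda\ge0$, set
\[
G_\lambda f(x)=\bE_x\int_0^\tau e^{-\lambda t}Z_tf(X_t)\diff t,\qquad
H_\lambda g(x)=\bE_x\big[e^{-\lambda\tau}Z_\tau g(X_\tau);\ \tau<\infty\big].
\]
We write $G=G_0$ and $H=H_0$, and call $u^*=Gf+Hg$ the \emph{Feynman--Kac solution} of \eqref{eq:pde}.
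Data given only on $\Omega$ or $\Sigma$ are extended by zero.
If $c+\lambda>0$ on $\bar\Omega$, It\^o's formula gives
\begin{equation}\label{eq:dynkin}
u=G_\lambda(\cN+\lambda)u+H_\lambda u\qquad\text{for smooth }u.
\end{equation}

We also use Oleinik's regularity theorem in the whole space; see \citet{or} and \citet[Section~3.2]{sv79}.
It states that, for $\tilde c,f\in C_b^\infty$, the function $v(t,x)=\bE_x[\exp(-\int_0^t\tilde c(X_s)\diff s)f(X_t)]$ is smooth on $[0,\infty)\times\bR^d$ and solves $\partial_tv+(\cN_0+\tilde c)v=0$.

\subsection{PINNs and Variable Splitting}
Let $f\in L^p(\Omega)$ and $g\in L^p(\Sigma)$.
The PINN loss and the variable splitting loss are
\begin{align*}
\cL_p(u)&=\|\cN u-f\|_p+\|u-g\|_{L^p(\Sigma)},\\
\cL_p^{VS}(u,V)&=\|-D\cdot(AV)+b\cdot V+cu-f\|_p+\|Du-V\|_p+\|u-g\|_{L^p(\Sigma)}.
\end{align*}
The first is defined for $u\in W^{2,p}(\Omega)$, and the second for $u\in W^{1,p}(\Omega)$ and $V\in W^{1,p}(\Omega,\bR^d)$.
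Note that $\cL_p^{VS}(u,Du)=\cL_p(u)$.
Positive weights on the terms only change constants.
\citet{psk} penalize all of $\partial\Omega$; Remarks~\ref{rem:generalized} and~\ref{rem:psk} treat that convention.

\section{Stability of PINNs without Ellipticity}\label{sec:stability}
In this section, we assume Fichera's condition
\begin{equation}\label{eq:gamma}
\gamma:=\min_{\bar\Omega}\Big(c-\frac1pD\cdot b\Big)>0 .
\end{equation}
It will be removed in Section~\ref{sec:critical}.
The argument has three steps:
\begin{enumerate}
\item Lemma~\ref{lem:flux} bounds the boundary flux of a regularized adjoint solution, uniformly in the regularization.
\item Lemmas~\ref{lem:char} and~\ref{lem:support} show that the limiting flux vanishes outside $\Sigma$.
\item Theorem~\ref{thm:stability} uses the adjoint solution as a weight in an energy estimate.
\end{enumerate}

For $0<\eps\le1$, put $A_\eps=A+\eps I$, $m=pc-D\cdot b\ge p\gamma$, and
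\[
\cN_\eps v=-D\cdot(A_\eps Dv)+b\cdot Dv,\qquad \cM_\eps v=-D\cdot(A_\eps Dv)-b\cdot Dv .
\]
The formal adjoint of $\cN_\eps+pc$ is $\cM_\eps+m$.
By \citet[Theorem~6.13]{gt} and the maximum principle, there is $w_\eps\in C^\infty(\Omega)\cap C(\bar\Omega)$ with
\[
\cM_\eps w_\eps+mw_\eps=1\ \text{ in }\Omega,\qquad w_\eps=0\ \text{ on }\partial\Omega,\qquad 0\le w_\eps\le\frac1{p\gamma}.
\]

\begin{lemma}[Uniform flux bound]\label{lem:flux}
The function $w_\eps$ is Lipschitz, and there is a function $k_\eps$ on $\partial\Omega$ such that
\begin{equation}\label{eq:green}
\int_\Omega\big(A_\eps Dw_\eps\cdot D\phi-\phi\, b\cdot Dw_\eps+mw_\eps\phi\big)\diff x+\int_{\partial\Omega}k_\eps\phi\diff\sigma=\int_\Omega\phi\diff x
\end{equation}
for every Lipschitz $\phi$.
Moreover,
\[
0\le k_\eps\le K:=\max\Big\{1,\frac{64C_1}{p\gamma}\Big\}\quad\text{a.e.},
\]
where $C_1$ is independent of $\eps$ and is bounded by a universal polynomial in $d$, $r_0^{-1}$, $\|A\|_{C^2(\bR^d)}$, and $\|b\|_{L^\infty}$.
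\end{lemma}

\begin{proof}
\emph{Step 1: the barrier.}
Fix $z\in\partial\Omega$ and an exterior ball $B_{r_0}(y)$ at $z$.
Define
\begin{equation}\label{eq:rho}
\rho(x)=\frac{r_0}2\Big(1-e^{1-|x-y|^2/r_0^2}\Big),\qquad q=|D\rho|_{A_\eps}^2,\qquad s=\frac\rho q .
\end{equation}
On $\bar\Omega$ we have $\rho\ge0$ and $q>0$.
Also $\rho(z)=0$ and $|D\rho(z)|=1$.
Since $q\ge0$ on $\bR^d$, Taylor's formula gives $|Dq|^2\le2\|D^2q\|_{L^\infty}\,q$.
Hence there is $C_1\ge1$, of the stated size and independent of $z$ and $\eps$, such that
\[
q\le C_1,\qquad|\cM_\eps\rho|\le C_1,\qquad|\cM_\eps q|\le C_1,\qquad|Dq|_{A_\eps}\le C_1\sqrt q .
\]

Let $s_0=1/(48C_1)$ and $U=\Omega\cap\{s<s_0\}$.
From $qDs=D\rho-sDq$, we obtain
\[
\frac1{2\sqrt q}\le|Ds|_{A_\eps}\le\frac3{2\sqrt q}\qquad\text{in }U.
\]
The product rule applied to $\rho=sq$ gives
\[
q\,\cM_\eps s=\cM_\eps\rho-s\,\cM_\eps q+2A_\eps Ds\cdot Dq ,
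\]
so $|\cM_\eps s|\le5C_1/q$ in $U$.
Let $\psi(s)=s-s^2/(4s_0)$.
Then $\frac12\le\psi'\le1$ on $[0,s_0]$, and
\[
\cM_\eps\psi(s)=\psi'(s)\,\cM_\eps s+\frac{|Ds|^2_{A_\eps}}{2s_0}\ge\frac{-5C_1+6C_1}{q}\ge1\qquad\text{in }U.
\]
We also have $\cM_\eps w_\eps\le1$ and $K\psi(s_0)=K/(64C_1)\ge\sup w_\eps$.
The maximum principle yields $w_\eps\le K\psi(s)\le Ks$ in $U$.
In $\Omega\setminus U$, we have $w_\eps\le K\psi(s_0)\le Ks$.
Therefore
\begin{equation}\label{eq:barrier}
w_\eps\le K\,\frac{\rho}{A_\eps D\rho\cdot D\rho}\qquad\text{in }\Omega .
\end{equation}

\emph{Step 2: existence of the flux.}
Choosing $z$ to be a nearest boundary point in \eqref{eq:barrier} gives $w_\eps\le C_\eps\operatorname{dist}(\cdot,\partial\Omega)$.
By interior gradient estimates, $w_\eps$ extended by zero is Lipschitz on $\bR^d$.
Thus $A_\eps Dw_\eps$ is a bounded field with bounded divergence in $\Omega$.
On a Lipschitz domain, such a field has a normal trace in $L^\infty(\partial\Omega)$ for which the Gauss--Green formula holds \citep{anz}.
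Denoting this trace by $-k_\eps$ gives \eqref{eq:green}.
For smooth $\phi$, another integration by parts gives
\begin{equation}\label{eq:green2}
\int_\Omega w_\eps(\cN_\eps+pc)\phi\diff x+\int_{\partial\Omega}k_\eps\phi\diff\sigma=\int_\Omega\phi\diff x .
\end{equation}

\emph{Step 3: the bound.}
Let $z$ be a Lebesgue point of $k_\eps$ and of $n$ at which $\partial\Omega$ has a tangent plane, and put $\nu=-n(z)$.
Along a sequence $r\to0$, the functions $w_\eps(z+rx)/r$ converge locally uniformly to a Lipschitz function $\bar w\ge0$ that vanishes on $\{x\cdot\nu\le0\}$.
Take $\varphi\in C_c^\infty(\bR^d)$, insert $\phi(x)=\varphi((x-z)/r)$ in \eqref{eq:green2}, and divide by $r^{d-1}$.
In the limit,
\[
k_\eps(z)\int_{\nu^\perp}\varphi\diff\sigma=\int_{\bR^d}\bar w\,\operatorname{tr}\big(A_\eps(z)D^2\varphi\big)\diff x .
\]
In particular, $\bar w$ solves a constant-coefficient elliptic equation in $\{x\cdot\nu>0\}$.
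After a linear change of variables, odd reflection and Liouville's theorem give $\bar w=a\,(x\cdot\nu)_+$ with $a\ge0$.
The last display then reads $k_\eps(z)=a\,A_\eps(z)\nu\cdot\nu$.
Since $D\rho(z)=\nu$, the bound \eqref{eq:barrier} gives $a\le K/(A_\eps(z)\nu\cdot\nu)$.
Hence $0\le k_\eps(z)\le K$.
\end{proof}

Fix a sequence $\eps\to0$ along which $w_\eps\to w$ and $k_\eps\to k$ weakly-$*$ in $L^\infty$.
Then $0\le w\le1/(p\gamma)$, $0\le k\le K$, and
\begin{equation}\label{eq:limit}
\int_\Omega w(\cN_0+pc)\phi\diff x+\int_{\partial\Omega}k\phi\diff\sigma=\int_\Omega\phi\diff x\qquad\text{for smooth }\phi.
\end{equation}
To locate the flux $k$, we need to describe the characteristic set $\{An\cdot n=0\}$.
This set may be nowhere dense and have positive measure, so we work at its density points.

\begin{lemma}\label{lem:char}
For almost every $z\in\partial\Omega$ with $An\cdot n=0$, the following holds.
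There are orthonormal coordinates $x=(x',x_d)$ centered at $z$, in which $\Omega$ is locally $\{x_d>h(x')\}$, and a quadratic polynomial $P$ with $h-P=o(|x'|^2)$.
The function $\varrho=x_d-P(x')$ satisfies
\[
\sup\big\{|D\varrho|_A:\ |x'|\le r,\ |\varrho|\le2r^2\big\}=o(r),\qquad \cN_0\varrho(z)=-|D\varrho(z)|\,b(z)\cdot n(z).
\]
\end{lemma}

\begin{proof}
Work in one of finitely many Lipschitz charts.
The exterior balls provide paraboloids of uniform opening that touch $h$ from below, so $h$ is locally semiconvex.
By Alexandrov's theorem \citep[Theorem~14.25]{villani}, at almost every point $h$ has a second-order Taylor polynomial $P$, and $Dh-DP=o(|x'|)$ wherever $Dh$ exists.
Let $z$ be such a point that also belongs to the characteristic set and is a density point of it.

At characteristic points, $A^{1/2}(-Dh,1)=0$, and hence $A^{1/2}D\varrho=o(|x'|)$.
Every point with $|x'|\le r$ and $|\varrho|\le2r^2$ is within $o(r)$ of a characteristic point.
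Since $A^{1/2}D\varrho$ is locally Lipschitz, the first claim follows.

Consequently, the smooth field $Y=AD\varrho$ vanishes at $z$ together with its tangential derivatives.
Thus $D\cdot Y=n\cdot\partial_nY$ at $z$.
The function $Y\cdot D\varrho$ is nonnegative on $\bR^d$ and vanishes at $z$, so its normal derivative $\partial_nY\cdot D\varrho$ vanishes there.
As $D\varrho(z)=-|D\varrho(z)|n(z)$, we conclude that $D\cdot Y(z)=0$.
This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:support}
We have $k=0$ almost everywhere on $\partial\Omega\setminus\Sigma$.
\end{lemma}

\begin{proof}
Let $z\notin\Sigma$ be a Lebesgue point of $k$ at which Lemma~\ref{lem:char} applies.
Then $\cN_0\varrho(z)\le0$.
Choose a nonzero smooth $\chi\ge0$ supported in the unit ball of $\bR^{d-1}$.
Choose a smooth nonincreasing $\eta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
For fixed $\delta\in(0,1)$ and small $r$, define
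\[
\phi=\chi_r\,\eta\Big(\frac{\varrho}{\delta r^2}\Big),\qquad\chi_r(x)=\chi(x'/r),
\]
near $z$, and $\phi=0$ elsewhere in $\bar\Omega$.
Then $\phi=\chi_r$ on $\partial\Omega$ near $z$, and the support of $\phi$ in $\Omega$ has volume at most $C\delta r^{d+1}$.
We compute
\[
-\cN_0\phi=-\eta\,\cN_0\chi_r+\frac{2\eta'\,AD\varrho\cdot D\chi_r}{\delta r^2}+\frac{\chi_r\eta''\,|D\varrho|_A^2}{\delta^2r^4}-\frac{\chi_r\eta'\,\cN_0\varrho}{\delta r^2}.
\]
The first term is at most $Cr^{-2}$, with $C$ independent of $\delta$.
The second and third are $o(r^{-2})$ by Lemma~\ref{lem:char}.
The last is at most $o(r^{-2})$, because $\eta'\le0$ and $\cN_0\varrho\le o(1)$.
Since $w$ is nonnegative and bounded, \eqref{eq:limit} gives
\[
\int_{\partial\Omega}k\phi\diff\sigma\le(C+o(1))\,\delta r^{d-1}.
\]
Letting $r\to0$ yields $k(z)\le C\delta$, and $\delta$ is arbitrary.
\end{proof}

We can now prove the a priori estimate.
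Its second part is the form needed for variable splitting.

\begin{theorem}[A priori estimate]\label{thm:stability}
Suppose that \eqref{eq:gamma} holds, and let $u$ be smooth.
\begin{enumerate}
\item For every $1\le p<\infty$,
\[
\|u\|_p\le\gamma^{-1}\|\cN u\|_p+K^{1/p}\|u\|_{L^p(\Sigma)} .
\]
\item If $p\ge2$ and $\cN u=F+D\cdot(Ae)$ with $F$ and $e$ smooth, then
\[
\|u\|_p\le C\big(\|F\|_p+\|e\|_p+\|u\|_{L^p(\Sigma)}\big),
\]
where $C$ depends only on $p$, $\gamma$, $K$, and $\|A\|_{L^\infty}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a smooth convex function $\Psi$, we have $\cN_0\Psi(u)\le\Psi'(u)\cN_0u$.
Insert $\phi=(u^2+\delta)^{p/2}$ in \eqref{eq:limit}, let $\delta\to0$, and use Lemma~\ref{lem:support}.
This gives
\[
\|u\|_p^p\le\gamma^{-1}\|u\|_p^{p-1}\|\cN u\|_p+K\|u\|^p_{L^p(\Sigma)} .
\]
For nonnegative numbers, $x^p\le ax^{p-1}+y^p$ implies $x\le a+y$.
This proves the first part.

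For the second part, let $\Phi(t)=t-p\gamma t^2/4$ and $W=\Phi(w_\eps)$.
Then $\frac12\le\Phi'(w_\eps)\le1$ and $w_\eps\Phi'(w_\eps)\le W\le1/(p\gamma)$.
Insert $\phi=\Phi'(w_\eps)|u|^p$ in \eqref{eq:green}.
Since $W=0$ and $\Phi'(w_\eps)=1$ on $\partial\Omega$, integration by parts gives
\begin{equation}\label{eq:weighted}
\frac12J^p\le\int_\Omega W(\cN_\eps+pc)|u|^p\diff x+\int_{\partial\Omega}k_\eps|u|^p\diff\sigma,
\qquad J^p:=\int_\Omega|u|^p\big(1+p\gamma|Dw_\eps|^2_{A_\eps}\big)\diff x .
\end{equation}
With $F_\eps=F-\eps\Delta u-\eps D\cdot e$, we have
\[
(\cN_\eps+pc)|u|^p=p|u|^{p-2}u\,\big(F_\eps+D\cdot(A_\eps e)\big)-p(p-1)|u|^{p-2}|Du|_{A_\eps}^2 .
\]
Integrate the divergence term by parts, and use $-A_\eps e\cdot Du-|Du|_{A_\eps}^2\le\frac14|e|_{A_\eps}^2$.
The first integral on the right of the inequality in \eqref{eq:weighted} is then at most
\[
C\int_\Omega\Big(|u|^{p-1}|F_\eps|+|u|^{p-1}|Dw_\eps|_{A_\eps}|e|+|u|^{p-2}|e|^2\Big)\diff x .
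\]
Because $p/(p-1)\le2$, H\"older's inequality bounds this by $CJ^{p-1}(\|F_\eps\|_p+\|e\|_p)+CJ^{p-2}\|e\|_p^2$.
Young's inequality now yields
\[
\|u\|_p^p\le J^p\le C\Big(\|F_\eps\|_p^p+\|e\|_p^p+\int_{\partial\Omega}k_\eps|u|^p\diff\sigma\Big).
\]
Let $\eps\to0$ along the chosen sequence and apply Lemma~\ref{lem:support}.
\end{proof}

\begin{remark}[A smooth weight need not exist]\label{rem:weight}
The classical multiplier method asks for a smooth $w$ that vanishes on the noncharacteristic boundary and is a strict adjoint supersolution on $\bar\Omega$.
Consider $\partial_t-\partial_x^2+c$ in the unit disk.
A smooth $w$ vanishing on the circle satisfies $-w_t-w_{xx}+pcw=0$ at $(x,t)=(0,-1)$.
Thus no such weight exists even in this example.
\end{remark}

\section{The Critical Exponent}\label{sec:critical}
We now turn to the question posed in the introduction.
There are two main results:
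\begin{enumerate}
\item Theorem~\ref{thm:attain} shows that, when $c>0$, networks make the loss arbitrarily small for all data.
\item Theorem~\ref{thm:critical} combines this with Theorem~\ref{thm:stability} to determine, for any $c\ge0$, the exponents for which the loss controls the error.
\end{enumerate}

\subsection{Attainability of Small Loss}
The solution of \eqref{eq:pde} can be discontinuous even for smooth data, so universal approximation does not directly produce a small residual.
We use the classical device, going back to Kac, of replacing absorption at the boundary by a large killing potential outside the domain.

\begin{theorem}\label{thm:attain}
Suppose that $c>0$ on $\bar\Omega$.
For all $f\in L^p(\Omega)$ and $g\in L^p(\Sigma)$, there are networks $u_j$ with $\cL_p(u_j)\to0$.
If $f,g\in C_b^\infty$, they can be chosen to converge to $Gf+Hg$ in $L^p(\Omega)$.
\end{theorem}

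\begin{proof}
We first show that $\bP_z(\tau=0)=1$ for almost every $z\in\Sigma$.
It suffices to find a smooth $\psi$ with
\[
\psi(z)=0,\qquad\psi\ge0\ \text{ on }\bar\Omega\text{ near }z,\qquad\cN_0\psi(z)>0.
\]
Indeed, let $\tau'$ be the minimum of $\tau$, $1$, and the exit time from a small ball about $z$.
It\^o's formula gives $0\le\bE_z\psi(X_{\tau'})\le-\frac12\cN_0\psi(z)\,\bE_z\tau'$, so $\tau=0$ almost surely.
If $An\cdot n>0$, take $\psi=\rho-\kappa\rho^2$, with $\rho$ from \eqref{eq:rho} and $\kappa$ large.
If $An\cdot n=0$ and $b\cdot n<0$, take $\psi=\varrho+\delta|x-z|^2$, with $\varrho$ from Lemma~\ref{lem:char} and $\delta>0$ small.

By density, we may assume that $f,g\in C_b^\infty$.
Subtracting $g$ and using \eqref{eq:dynkin}, we may further assume that $g=0$.
Modify $c$ outside $\bar\Omega$ so that $c\ge c_0>0$ on $\bR^d$.
Choose a nonnegative $\Theta\in C_b^\infty$ whose zero set is $\bar\Omega$, and define
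\[
v_j(t,x)=\bE_x\Big[\exp\Big(-\int_0^t(c+j\Theta)(X_s)\diff s\Big)f(X_t)\Big],\qquad u_j=\int_0^jv_j(t,\cdot)\diff t .
\]
By Oleinik's theorem, $u_j$ is smooth and $\cN u_j=f-v_j(j,\cdot)$ on $\bar\Omega$.
Since $|v_j(t,\cdot)|\le e^{-c_0t}\sup|f|$, we have $\cN u_j\to f$ uniformly on $\bar\Omega$.

The paths of $X$ are continuous, so $\int_0^t\Theta(X_s)\diff s$ is zero for $t\le\tau$ and positive for $t>\tau$.
Hence $u_j\to Gf$ boundedly at every point of $\bar\Omega$.
By the first paragraph, $Gf=0$ almost everywhere on $\Sigma$.
Dominated convergence completes the proof.
\end{proof}

\subsection{Convergence Analysis}
From now on, assume that $c\ge0$ on $\bar\Omega$.
Fix $\lambda=1+\max_{\bar\Omega}|D\cdot b|$ and put $T=\lambda G_\lambda$.

\begin{theorem}[Critical exponent]\label{thm:critical}
There is $p_c\in\{0\}\cup[1,\infty]$, depending only on $\cN$ and $\Omega$, such that for $1\le p<\infty$ the operator $G$ is bounded on $L^p(\Omega)$ if and only if $p>p_c$.
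Moreover:
\begin{enumerate}
\item Let $p>p_c$, $f\in L^p(\Omega)$, and $g\in L^p(\Sigma)$.
Then $u^*=Gf+Hg$ belongs to $L^p(\Omega)$, and there are networks with $\cL_p(u_j)\to0$.
All trial functions satisfy
\begin{align}
\|u-u^*\|_p&\le C\,\cL_p(u),\label{eq:errPINN}\\
\|u-u^*\|_p&\le C\,\cL_p^{VS}(u,V)\qquad\text{if }p\ge2,\label{eq:errVS}
\end{align}
where $C$ depends only on $\cN$, $\Omega$, and $p$.
\item Let $p\le p_c$.
Then there are networks $v_j$ with $\|v_j\|_p\to\infty$ and
\begin{equation}\label{eq:null}
\|\cN v_j\|_p+\|v_j\|_{L^p(\Sigma)}\to0 .
\end{equation}
Thus adding $v_j$ to $u$, and $Dv_j$ to $V$, changes either loss by $o(1)$ and makes the error diverge.
\item For every $p$, the $L^p$ limits of network sequences satisfying \eqref{eq:null} are exactly the functions $v\in L^p(\Omega)$ with $Tv=v$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the shifted problem.}
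The operator $\cN+\lambda$ satisfies the hypotheses of Theorems~\ref{thm:stability} and~\ref{thm:attain} for every $p$.
Applying the first theorem to the networks of the second gives
\begin{equation}\label{eq:resolvent}
\|G_\lambda f+H_\lambda g\|_p\le C\big(\|f\|_p+\|g\|_{L^p(\Sigma)}\big)\qquad\text{for }f,g\in C_b^\infty.
\end{equation}
For $p=1$, this says that the kernels of $G_\lambda$ and $H_\lambda$, integrated over $x\in\Omega$, are dominated by multiples of Lebesgue measure on $\Omega$ and of $\sigma|_\Sigma$.
The probabilistic formulas therefore define bounded operators on $L^1$ data, and \eqref{eq:resolvent} extends to all $L^p$ data by density.
In particular, $T$ is a positive bounded operator on every $L^p(\Omega)$.
Since $c\ge0$, it is a contraction on $L^\infty(\Omega)$.

By Theorem~\ref{thm:attain} and \eqref{eq:dynkin}, for all $F\in L^p(\Omega)$ and $g\in L^p(\Sigma)$ there are networks with
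\begin{equation}\label{eq:approx}
(\cN+\lambda)u_j\to F,\qquad u_j|_\Sigma\to g,\qquad u_j\to G_\lambda F+H_\lambda g
\end{equation}
in the respective $L^p$ spaces.
We also rewrite \eqref{eq:dynkin} as
\begin{equation}\label{eq:IT}
(I-T)u=G_\lambda\cN u+H_\lambda u\qquad\text{for smooth }u .
\end{equation}

\emph{Step 2: three equivalent conditions.}
We claim that the following are equivalent for each $p$:
\begin{itemize}
\item[(a)] $\|u\|_p\le C(\|\cN u\|_p+\|u\|_{L^p(\Sigma)})$ for all smooth $u$;
\item[(b)] $G$ is bounded on $L^p(\Omega)$;
\item[(c)] the spectral radius of $T$ on $L^p(\Omega)$ is less than one.
\end{itemize}
By the Markov property, applying $T^i$ to $G_\lambda f$ or $H_\lambda g$ inserts the factor $(\lambda t)^i/i!$ or $(\lambda\tau)^i/i!$ in its definition.
Hence, on nonnegative data,
\begin{equation}\label{eq:series}
G=\sum_{i\ge0}T^iG_\lambda=\frac1\lambda\sum_{i\ge1}T^i,\qquad H=\sum_{i\ge0}T^iH_\lambda .
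\end{equation}
Also, for $v\in L^p(\Omega)$, taking $F=\lambda v$ and $g=0$ in \eqref{eq:approx} gives networks with
\begin{equation}\label{eq:Tv}
u_j\to Tv,\qquad\cN u_j\to\lambda(v-Tv),\qquad u_j|_\Sigma\to0 .
\end{equation}

Assume (a).
By \eqref{eq:Tv}, $\|Tv\|_p\le C\lambda\|v-Tv\|_p$, so $\|v\|_p\le C'\|(I-T)v\|_p$ for all $v\in L^p(\Omega)$.
For bounded $f\ge0$ and $0<\theta<1$, the series $v_\theta=\sum_{i\ge0}\theta^iT^if$ converges in $L^\infty$.
It satisfies $(I-T)v_\theta=f-(1-\theta)Tv_\theta$.
For $\theta$ close to $1$, the last term can be absorbed, and $\|v_\theta\|_p\le2C'\|f\|_p$.
Monotone convergence and \eqref{eq:series} give (b).

Assume (b).
For complex $|\zeta|\le1$, the series $\sum_{i\ge0}\zeta^iT^if$ is dominated by $|f|+\lambda G|f|$.
It therefore converges in $L^p$ and defines a bounded inverse of $I-\zeta T$.
This gives (c).
Finally, (c) implies (a) by \eqref{eq:IT} and \eqref{eq:resolvent}.

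\emph{Step 3: the threshold.}
If (c) holds for $p$, then $T^i$ has norm less than one on $L^p$ for some $i$.
Interpolation with $L^\infty$ shows that the same is true for every larger finite exponent.
If $p>1$, interpolation with $L^1$ shows that it is also true for slightly smaller exponents.
Thus the exponents satisfying (a)--(c) form a set $\{p\in[1,\infty):p>p_c\}$.

For $p\le p_c$, condition (a) fails, and rescaling gives part~2.
Part~3 follows from \eqref{eq:IT} in one direction and from \eqref{eq:Tv} in the other.

\emph{Step 4: the PINN loss.}
Let $p>p_c$.
By \eqref{eq:series}, $u^*=(I-T)^{-1}(G_\lambda f+H_\lambda g)\in L^p(\Omega)$.
Apply \eqref{eq:approx} with $F=f+\lambda u^*$.
Then $u_j\to u^*$, and consequently $\cL_p(u_j)\to0$.
By density, (a) holds on $W^{2,p}(\Omega)$.
Applying it to $u-u_j$ proves \eqref{eq:errPINN}.

\emph{Step 5: the variable splitting loss.}
Let $p>p_c$ and $p\ge2$.
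For smooth $u$ and $V$, put $e=V-Du$ and $R=-D\cdot(AV)+b\cdot V+cu$.
Then
\[
\cN u=R+D\cdot(Ae)-b\cdot e .
\]
By \eqref{eq:approx}, there are smooth $\xi_j$ with $(\cN+\lambda)\xi_j\to D\cdot(Ae)$ and $\xi_j|_\Sigma\to0$.
The second part of Theorem~\ref{thm:stability}, applied to $\cN+\lambda$, gives $\limsup_j\|\xi_j\|_p\le C\|e\|_p$.
Since $\cN(u-\xi_j)=R-b\cdot e+\lambda\xi_j+o(1)$ in $L^p$, condition (a) yields
\[
\|u\|_p\le C\big(\|R\|_p+\|e\|_p+\|u\|_{L^p(\Sigma)}\big).
\]
This extends to $u,V\in W^{1,p}$ by density.
Applying it to $(u-u_j,V-Du_j)$, with $u_j$ from Step~4, proves \eqref{eq:errVS}.
\end{proof}

\begin{remark}[Generalized solutions]\label{rem:generalized}
Suppose that $u\in W^{1,p}(\Omega)$ solves $\cN u=f$ weakly and has trace $g$ on $\partial\Omega$, as in \citet{psk}.
Localize by a partition of unity, and convolve with mollifiers supported in cones so that only values in $\Omega$ are used.
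The commutator lemma of \citet{friedrichs}, applied to the first-order operator $V\mapsto D\cdot(AV)$ at $V=Du$, gives smooth $u_j\to u$ in $W^{1,p}$ with $\cN u_j\to f$ in $L^p$.
Both losses then tend to zero, even with the penalty on all of $\partial\Omega$.
For $p>p_c$, it follows that $u=u^*$.
Thus \eqref{eq:errPINN} and \eqref{eq:errVS} bound the distance to the generalized solution whenever one exists.
\end{remark}

The critical exponent can often be located without solving the equation.

\begin{proposition}\label{prop:pc}
\leavevmode
\begin{enumerate}
\item If $pc>D\cdot b$ on $\bar\Omega$, then $p>p_c$.
\item If a smooth function $\theta$ satisfies $AD\theta=0$ and $b\cdot D\theta>0$ on $\bar\Omega$, then $p_c=0$.
With $\theta=t$, this covers every evolution equation in our class.
\item If $G1$ is bounded, then $p_c<\infty$.
If also $\bP_x(X_1\in\diff y,\ \tau>1)\le C\diff y$ for all $x\in\Omega$, then $p_c=0$.
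\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:stability}.
In the second, $\theta(X_t)$ has derivative $-b\cdot D\theta(X_t)$ up to time $\tau$.
Hence $\tau$ is bounded by a constant $t_0$, and $G\le e^{\lambda t_0}G_\lambda$ on nonnegative functions.

For the third, $T^i1$ is nonincreasing in $i$, so $iT^i1\le\lambda G1$ by \eqref{eq:series}.
Some power of $T$ thus has norm less than one on $L^\infty$, and by interpolation on $L^p$ for large $p$.
Under the density bound, splitting the time integral at $t=1$ gives $Gf\le e^\lambda G_\lambda f+C\|f\|_1\,G1$ for $f\ge0$.
\end{proof}

\subsection{Failure Modes and Sharpness}
The first two remarks show that every value in $(1,\infty]$ occurs as a critical exponent.
The last two concern our standing assumptions.

\begin{remark}[The example of Park, Song, and Kang]\label{rem:psk}
Their operator has principal part $(1-|x|)^2\Delta$ on the unit ball.
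Its smooth analogue $\cN=-(1-|x|^2)^2\Delta$ has $\Sigma=\emptyset$ and $\cN1=0$, so $p_c=\infty$.

Their boundary layer explains why an additional penalty does not help.
Let $\Gamma$ be a smooth, relatively open piece of $\partial\Omega$ on which $An=0$ and $b\cdot n=0$, and let $\varrho$ be a defining function of $\Gamma$.
As in Lemma~\ref{lem:char}, both $|D\varrho|_A$ and $\cN_0\varrho$ are $O(\varrho)$ locally near $\Gamma$.
Take $\eta$ as in Lemma~\ref{lem:support} and a smooth $\phi$ supported near a compact subset of $\Gamma$.
Then $\cN(\phi\,\eta(\varrho/\delta))$ is bounded uniformly in $\delta$ and is supported in a set of measure $O(\delta)$.
The values on $\Gamma$ can therefore be changed at no cost in the limit.
\end{remark}

\begin{remark}[A finite critical exponent]\label{rem:bs}
On $\Omega=(0,1)$, consider the stationary Black--Scholes operator
\[
\cN u=-x^2u''-axu'+au,\qquad0<a<1,
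\]
where $a$ is twice the interest rate divided by the squared volatility.
Here $\Sigma=\{1\}$, and bounded solutions are unique.
We claim that $p_c=1/a$.

In the variable $y=\log x$, the operator $G$ is dominated by convolution with $(1+a)^{-1}\min\{e^y,e^{-ay}\}$.
By Young's inequality, this is bounded on $L^p(e^y\diff y)$ when $p>1/a$.
For $p<1/a$, the function $v=x^{-a}-x$ belongs to $L^p$ and satisfies $\cN v=0$.
The smooth functions $v_\delta=(1-\eta(x/\delta))v$ vanish at both endpoints, converge to $v$ in $L^p$, and satisfy $\|\cN v_\delta\|_p\le C\delta^{1/p-a}\to0$.
This proves the claim.

For volatility $0.4$ and interest rate $0.03$, we get $p_c=8/3$.
The usual $L^2$ loss then admits wrong limits, even with exact boundary values, while the $L^3$ loss controls the error.
\end{remark}

\begin{remark}[$C^{1,\alpha}$ boundaries do not suffice]\label{rem:holder}
Let $0<\alpha<1$, $\cN=\partial_t-\partial_x^2+1$, and $\Omega=\{0<x<1,\ h(x)<t<1\}$.
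For large $j$, take consecutive intervals $I_j\subset(0,1)$ of length $\ell_j=j^{-2}$.
On $I_j$, let $h$ consist of rescaled copies of a fixed smooth bump, with spacing $r_j=2^{-j}$, height $r_j^2$, and width $\delta_j=r_j^{2/(1+\alpha)}$.
Let $h=0$ elsewhere.
Then $h\in C^{1,\alpha}$, and $h$ is smooth except at one point.
The proof of Theorem~\ref{thm:attain} uses the geometry only near almost every boundary point, so it still applies.
An estimate as in Theorem~\ref{thm:stability} would thus imply $\|Hg\|_p\le C\|g\|_{L^p(\Sigma)}$ for smooth $g$.

Choose a smooth $g\ge0$ that equals $1$ on the bumps over $I_j$ and satisfies $\|g\|^p_{L^p(\Sigma)}\le C\ell_j\delta_j/r_j$.
Under the diffusion, $x$ is a Brownian motion and $t$ decreases at unit speed.
Start over the middle third of $I_j$, with $\ell_j^2<t<2\ell_j^2$.
By Brownian scaling, with probability bounded below independently of $j$, the path stays over $I_j$ and crosses the axis of a bump while $r_j^2/2<t<r_j^2$.
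Such a path exits through a bump.
Hence $\|Hg\|_p^p\ge C^{-1}\ell_j^3$.
Since $\delta_j/r_j$ decays exponentially, the estimate fails for every $p<\infty$.
\end{remark}

\begin{remark}[Semidefiniteness across the boundary]\label{rem:keldysh}
Let $\cN u=-xu''-\beta u'$ on $(0,1)$, with $1/p<\beta<1$.
Here $A=x$ changes sign at the boundary, and $\Sigma=\{0,1\}$.
Smooth functions satisfy $x^\beta u'(x)=-\int_0^xy^{\beta-1}\cN u\diff y$.
H\"older's inequality gives $\sup|u-u(1)|\le C\|\cN u\|_p$.
The loss is therefore bounded away from zero for the data of the solution $x^{1-\beta}$, although stability holds.
So Theorem~\ref{thm:critical} does not extend as stated to matrices that are semidefinite only on $\bar\Omega$.
\end{remark}

\subsection{Discussion and Implications}
\begin{itemize}
\item \textbf{The role of derivative pathology.}
For $p>p_c$, vanishing loss forces convergence whatever the gradients do.
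For $p\le p_c$, neither loss controls the error.
Thus, for $p\ge2$, splitting does not change which problems the loss certifies.
What decides this is the boundedness of $G$ on $L^p$.
The hypothesis of \citet{psk} that the auxiliary variable converges gives the stronger $W^{1,p}$ convergence, but above the threshold it is not needed for $L^p$ convergence.

\item \textbf{Small diffusion and high dimension.}
The constants in Theorem~\ref{thm:stability} involve no lower bound on $A$.
For convection--diffusion equations satisfying \eqref{eq:gamma}, the error bound is therefore uniform as the viscosity tends to zero, including where the flow is tangent to the boundary.
For fixed $\gamma$, the constant $K$ grows at most polynomially in $d$, $r_0^{-1}$, and the coefficient norms.

\item \textbf{Exit laws of degenerate diffusions.}
Take $c=0$ and $p=1$ in \eqref{eq:resolvent}.
For every Borel set $E\subset\partial\Omega$,
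\[
\int_\Omega\bE_x\big[e^{-\lambda\tau};\ \tau<\infty,\ X_\tau\in E\big]\diff x\le C\,\sigma(E\cap\Sigma).
\]
A diffusion started from a density can therefore exit only through $\Sigma$, and its exit law is absolutely continuous, however degenerate the noise is.

\item \textbf{Bounded Poisson kernels.}
Suppose that $\cN$ is hypoelliptic in $\Omega$ and $p_c=0$.
By Theorem~\ref{thm:critical}, $Hg$ is a distributional solution of $\cN u=0$, so it has a smooth representative $u$ in $\Omega$.
The closed graph theorem gives $|u(x)|\le C_x\|u\|_1\le C_x'\|g\|_{L^1(\Sigma)}$.
Thus harmonic measure has a bounded density with respect to $\sigma$ on every domain satisfying Assumption~\ref{as:domain}, including near characteristic points.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
For linear equations with a positive semidefinite principal part and $c\ge0$, one critical exponent decides whether a small PINN loss implies a small error.
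Above it, small loss is attainable for all $L^p$ data and bounds the error linearly.
At or below it, the loss gives no bound.
For $p\ge2$, variable splitting obeys the same dichotomy.
Within this class, the results answer the questions of \citet{psk} about attainability and about the auxiliary variable.

The results have several limits.
They concern the continuous loss, and say nothing about sampling error or about which sequence an optimizer finds.
The negative statement concerns penalties on $\Sigma$ and on pieces as in Remark~\ref{rem:psk}; extra data on an outflow boundary may carry more information.
Finally, Remark~\ref{rem:keldysh} shows that diffusion coefficients vanishing to first order at the boundary can impose an upper bound on $p$ as well.
Determining the admissible exponents for that class remains open.

\end{document}
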